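# THE RATE OF CONVERGENCE OF MINIMUM FISHER INFORMATION SPLINES

Claude

*Autonomous unpublished manuscript*

Huber bounded the Fisher information of a distribution function $F$ from below by that of an interpolating spline, and left open how fast the bound converges. For every $F$ of finite information, we determine the largest error over doubly infinite grids of mesh at most $h$, up to absolute constant factors. This error is $O(h^4)$ exactly when the score has a finite sixth moment and the root density lies in $H^3$; in that case we find the asymptotic constant for equally spaced grids. Under smoothness and tail conditions, $k^4$ times the error of the best $k$ points tends to an explicit limit.

*Key words and phrases.* Fisher information, splines, rate of convergence, saturation, optimal knots.

**Problem.** Determine how much of the Fisher information $I(F)$ is lost when $F$ is known only on a grid $\Delta$, that is, find the size of
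$$D(\Delta)=I(F)-\inf\{I(G): G=F \text{ on } \Delta\}.$$

Huber [2] showed that for $k\ge2$ points, with positive mass in the first and last bounded cells, the infimum is attained by a unique $F_0$. Its density $f_0$ is continuously differentiable, and $(f_0^{1/2})''/f_0^{1/2}$ is constant on each cell of positive mass. He proved that $D(\Delta)\to0$ under refinement and raised the question of the rate. Lammert [5] has convergence theorems for the analogous problem in density functional theory, and Prossel and Hanebeck [6] compute related density estimates. We know of no earlier rate for $D(\Delta)$. The closest quantitative result is that of Barrow and Smith [1] on best $L_2[0,1]$ approximation by polynomial splines with free knots. The constant $1/720$ and the exponent $1/5$ below occur already in their piecewise linear case.

Throughout, $I(F)<\infty$. Equivalently, $F$ has a density $f$ with $u=f^{1/2}$ in the Sobolev space $H^1(\mathbb R)$, and $I(F)=4\int u'^2$. A grid is either a finite set of at least two points, or a locally finite set unbounded in both directions. Its cells are the intervals into which it cuts the line.

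Let $\psi=-f'/f$, and let $Y=\psi(X)$ where $X$ has distribution $F$. Let $Z$ have density $|\hat u|^2$, where $\hat u(\omega)=(2\pi)^{-1/2}\int e^{-i\omega x}u(x)\,dx$. Thus $EY^2=4EZ^2=I(F)$. Put
$$M(h)=E\{Y^2\min(1,h^4Y^4)\}+E\{Z^2\min(1,h^4Z^4)\}.$$
If $u$ is locally in $H^3$ on $\{f>0\}$, put $\mu=f\,(\psi''-\psi\psi')^2$ there and $\mu=0$ elsewhere. Finally, let $D_k$ be the infimum of $D(\Delta)$ over grids of $k$ points.

**THEOREM.** *There are absolute constants $c_1,c_2>0$ such that the following statements hold for every $F$ of finite information.*

(i) *If consecutive points of $\Delta$ are at most $h$ apart, then*
$$D(\Delta)\le c_2M(h)+\int_T(2\psi^2+4h^{-2})\,dF,$$
*where $T$ is the union of the unbounded cells (empty for an infinite grid).*

(ii) *For every $h>0$,*
$$c_1M(h)\le\sup_\theta D(\theta+h\mathbb Z)\le c_2M(h).$$

(iii) *If $EY^6<\infty$ and $u\in H^3(\mathbb R)$, then $0<\int\mu<\infty$ and, uniformly in $\theta$,*
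$$\lim_{h\to0}h^{-4}D(\theta+h\mathbb Z)=\frac1{720}\int\mu\,dx .$$
*For every other $F$, $h^{-4}\sup_\theta D(\theta+h\mathbb Z)\to\infty$.*

(iv) *If $u$ is locally in $H^3$ on $\{f>0\}$, and $L=\int\mu^{1/5}dx\le\infty$, then $\liminf k^4D_k\ge L^5/720$.*

(v) *Suppose that $f$ is $C^3$ on $\{f>0\}$. Suppose also that this set is a union, locally finite in $\{f>0\}$, of nonoverlapping compact intervals $A_n$ of lengths $\ell_n>0$ such that, for some constant $\Lambda$,*
$$\ell_n|\psi|+\ell_n^2|\psi'|+\ell_n^3|\psi''|\le\Lambda\ \text{ on }A_n,\qquad \sum_n\{F(A_n)/\ell_n^2\}^{1/5}<\infty. \tag{1}$$
*Then $L<\infty$ and $\lim k^4D_k=L^5/720$.*

The proof uses two lemmas and three auxiliary problems. We write $\|\cdot\|$ for the $L_2$ norm, with a subscript for the domain when needed, and $\asymp$ for equality up to absolute positive factors. Put $s=u'/u=-\psi/2$ on $\{u>0\}$ and $s=0$ elsewhere. The derivative of an $H^1$ function vanishes a.e. on its zero set, so $u'=us$ a.e.

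Call $v$ *admissible* on an interval $Q$ if $v\ge0$, $v\in H^1(Q)$ and $\int_Qv^2=\int_Qu^2$. Then
$$D(\Delta)=4\sup\int(u'^2-v'^2), \tag{2}$$
where $v\in H^1(\mathbb R)$ is admissible on every cell. For an infinite grid, $D(\Delta\cap[-n,n])$ decreases to $D(\Delta)$. Indeed, nearly optimal functions $v$ for the finite grids are bounded in $H^1$, and a weak limit point is a locally uniform limit, hence admissible on every cell of $\Delta$. So $D(\Delta)$ is the limiting error of Huber's bounds as the range of the grid grows.

For a bounded interval $Q$, let $\delta(Q)\ge0$ be the supremum of $\int_Q(u'^2-v'^2)$ over admissible $v$ that agree with $u$ at both ends of $Q$. Changing $u$ on finitely many cells gives
$$D(\Delta)\ge4\sum_Q\delta(Q), \tag{3}$$
the sum being over the bounded cells.

The first lemma is the classical substitution of Jacobi and Picone.

**LEMMA 1.** *Let $A$ be a compact interval, $v\in H^1(A)$, and $z\in H^2(A)$ with $z>0$. Then*
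$$\int_A(u'^2-v'^2)=R_A(z)+\Big[\frac{z'}z(u^2-v^2)\Big]_{\partial A},$$
*where*
$$R_A(z)=\int_A\Big\{z^2\big((u/z)'\big)^2-z^2\big((v/z)'\big)^2+\frac{z''}z(v^2-u^2)\Big\}.$$

PROOF. Integrate $v'^2=z^2((v/z)')^2-(z''/z)v^2+(v^2z'/z)'$ and the same identity for $u$. ∎

Where $u$ is smooth and positive we shall take $z=u$. For general $u$ we take $z=U$, where
$$U=\rho_\tau*u,\qquad \rho_\tau(x)=(2\tau)^{-1}e^{-|x|/\tau},\qquad \tau>0.$$
Then $U>0$, $U\in H^3(\mathbb R)$, $U-\tau^2U''=u$ and $|U'|\le U/\tau$. Put
$$S=U'/U,\qquad q=u/U,\qquad W=U''/U=S'+S^2=(1-q)/\tau^2,$$
$$\Omega(\tau)=\int U^2q'^2 .$$

The integrations by parts in the next proof are of the kind used for first-order entropies of the Derrida–Lebowitz–Speer–Spohn equation; see [3], [4].

**LEMMA 2.** *We have $\Omega(\tau)\asymp M(\tau)$ and*
$$\int U^2|1-q|^3\le15\,\tau^2\,\Omega(\tau). \tag{4}$$

PROOF. Let $N=\|UW'\|$, $\alpha=\|US^3\|$ and $\beta=\|USS'\|$, so that $\Omega(\tau)=\tau^4N^2$. These norms are finite, because $S$ is bounded and
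$$UW'=U'''-U''S,\qquad US'=U''-U'S .$$
No boundary terms arise below, since $U,U',U''$ vanish at infinity. Integrating
$$(U^2S^5)'=2U^2S^6+5U^2S^4S',\qquad (U^2S'S^3)'=U^2W'S^3+3U^2S^2S'^2$$
gives $2\alpha^2\le5\alpha\beta$ and $3\beta^2\le N\alpha$. Hence
$$\beta\le\tfrac56N,\qquad\alpha\le\tfrac{25}{12}N,\qquad\|U''S\|\le\alpha+\beta\le3N,\qquad\|U'''\|\le4N .$$
Conversely, $N\le\|U'''\|+\alpha+(N\alpha/3)^{1/2}$. Therefore
$$N\asymp\|U'''\|+\alpha. \tag{5}$$
Integrating $(W|W|UU')'$ over increasing intervals gives
$$\int U^2|W|^3\le\|U''S\|^2+2N\|U''S\|\le15N^2,$$
which is (4).

By Plancherel's theorem,
$$\tau^4\|U'''\|^2=E\Big\{Z^2\Big(\frac{\tau^2Z^2}{1+\tau^2Z^2}\Big)^2\Big\}\asymp E\{Z^2\min(1,\tau^4Z^4)\}.$$
Let $\Theta(t)=|t|^3$ for $|t|\le1$ and $\Theta(t)=3|t|-2$ otherwise, and put $\Gamma=\tau^{-1}\|u\,\Theta(\tau s)\|$. Then $\Gamma^2\asymp E\{Y^2\min(1,\tau^4Y^4)\}$.

The function $\Theta$ is convex, $|\tau S|\le1$, and $S=(\rho_\tau*(us))/(\rho_\tau*u)$. So Jensen's inequality gives $U|\tau S|^3\le\rho_\tau*(u\,\Theta(\tau s))$, whence $\tau^2\alpha\le\Gamma$. In the other direction, $\Theta$ has Lipschitz constant 3, so
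$$u\,\Theta(\tau s)\le u|\tau S|^3+3\tau u|s-S|\le U|\tau S|^3+\tau^3|U''S|+3\tau U|q'| .$$
Thus $\Gamma\le\tau^2(\alpha+6N)$. With (5), this gives $\tau^4N^2\asymp\tau^4\|U'''\|^2+\Gamma^2\asymp M(\tau)$. ∎

*Problem A. An upper bound on one cell.* Let $Q$ have length at most $\tau$, and let $v=Ug$ be admissible on $Q$. We wish to bound
$$R_Q(U)=\int_QU^2\{q'^2-g'^2+\tau^{-2}(q-1)(q^2-g^2)\}. \tag{6}$$

Put $a=\|Uq'\|_Q$, $b=\|Ug'\|_Q$ and $r=\|1/U\|_Q$. By admissibility, $q-g$ has a zero in $Q$. Hence, on $Q$,
$$0\le q-\min\nolimits_Q q\le ra,\qquad |q-g|\le r(a+b).$$
Admissibility also allows us to replace $q-1$ in (6) by $q-\min_Qq$. Since $q^2-g^2\le2q|q-g|$,
$$R_Q(U)\le a^2-b^2+2\tau^{-2}r^2a(a+b)\int_QU^2q .$$
Now
$$\int_QU^2q=\int_Q(U^2+\tau^2U'^2)-\tau^2[UU']_{\partial Q}\le4\tau\max\nolimits_QU^2,$$
while $r^2\le\tau/\min_QU^2$ and $\max_QU\le e\min_QU$. It follows that
$$R_Q(U)\le a^2-b^2+8e^2a(a+b)\le2000a^2-\tfrac12b^2, \tag{7}$$
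$$\max\nolimits_Q|u-v|\le e\,\tau^{1/2}(a+b). \tag{8}$$

*Problem B. A lower bound on one cell.* Let $Q$ be a cell of $\theta+h\mathbb Z$, and take $\tau=h/600$. We wish to bound $\delta(Q)$ from below. The idea is to pull $q$ towards a constant, and then to restore any mass that has been lost.

Put $\chi(x)=\sin^2(\pi(x-\theta)/h)$ and
$$g=(1-\chi)q+\chi c,\qquad m=\int_QU^2(q^2-g^2).$$
For $c=0$ we have $m\ge0$. Choose the largest $c\in[0,2]$ for which $m\ge0$. Then $m=0$ or $c=2$, so $(c-1)m=m$ in either case. Consequently,
$$\int_QU^2(q-1)(q^2-g^2)=m+\int_QU^2\chi(q-c)^2(q+g). \tag{9}$$

The function $\tilde v=(U^2g^2+2m\chi/h)^{1/2}$ is admissible on $Q$ and equals $u$ at the ends. It is the Euclidean length of the vector $(Ug,\ (2m/h)^{1/2}\sin(\pi(x-\theta)/h))$, so
$$\int_Q\tilde v'^2\le\int_Q((Ug)')^2+\pi^2m/h^2 .$$
Apply Lemma 1 with $z=U$ and $v=Ug$. The boundary term is zero, and formula (6) does not require admissibility. By (9) and $\tau^{-2}\ge\pi^2h^{-2}$,
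$$\delta(Q)\ge\int_QU^2\{q'^2-g'^2+\tau^{-2}\chi q(q-c)^2\}.$$
Since $g'=(1-\chi)q'-\chi'(q-c)$ and $\chi'^2\le4\pi^2h^{-2}\chi$,
$$\delta(Q)\ge\int_QU^2q'^2\{1-2(1-\chi)^2\}+\int_QU^2\chi(q-c)^2\Big(\frac q{\tau^2}-\frac{8\pi^2}{h^2}\Big).$$
The last integrand can be negative only where $q<\frac12$. There $(q-c)^2\le4\le32|1-q|^3$. Hence
$$\delta(Q)\ge\int_QU^2q'^2\{1-2(1-\chi)^2\}-\frac{256\pi^2}{h^2}\int_QU^2|1-q|^3 . \tag{10}$$

*Problem C. Small cells where the density is smooth.* Let $A$ be a compact interval with $u>0$ on $A$ and $u\in H^3(A)$. Put $V=u''/u$, so that $\mu=4u^2V'^2$, and put $\kappa=\max_Af/\min_Af$. We claim that for almost every $x_0\in A$,
$$\liminf\ 4|Q|^{-5}\delta(Q)\ge\mu(x_0)/720\qquad\text{as }Q\ni x_0,\ |Q|\to0. \tag{11}$$
Further, let $A'\subset A$ be an interval made up of cells of length $h$, and let $v\in H^1(A')$ be admissible on each of them. We claim that
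$$4R_{A'}(u)\le\kappa^2h^4\int_A\mu, \tag{12}$$
$$4R_{A'}(u)\le h^4\Big(\frac1{720}\int_A\mu+o(1)\Big)\qquad(h\to0), \tag{13}$$
the latter uniformly in $A'$ and $v$.

PROOF. On a cell $Q$ of length $h$, let $y$ be the coordinate measured from the midpoint, and put $B=y^2/2-h^2/24$. Then $\int_QB^2=h^5/720$. For admissible $v$, let $p=v/u-1$, and let $\Phi$ be the primitive of $v^2-u^2$ that vanishes at the ends of $Q$. Then
$$R_Q(u)=-\int_QV'\Phi-\int_Qu^2p'^2. \tag{14}$$

For (11), let $x_0$ be an interior Lebesgue point of $V'$. Define $v$ by $v^2=u^2+\Phi'$, where
$$\Phi=-\tfrac1{12}u(x_0)^2V'(x_0)(y^2-h^2/4)^2 .$$
For small $h$, this $v$ is admissible and equals $u$ at the ends. We have $\Phi'=O(h^3)$ and $\Phi''=-2u(x_0)^2V'(x_0)B$. Therefore
$$4u^2p'^2=(\Phi''-2s\Phi')^2/v^2=\mu(x_0)B^2+o(h^4),$$
while $-4\int_QV'\Phi=\mu(x_0)h^5/360+o(h^5)$. Now (14) and Lemma 1 give (11).

For the upper bounds, take norms and integrals over $A'$, and put $b=\|up'\|$. On each cell $p$ has a zero, so $|p|\le\int_Q|p'|$. Also
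$$|\Phi|\le\max\nolimits_Q|p|\int_Qu(u+v)\le2F(Q)\max\nolimits_Q|p| .$$
By the Cauchy–Schwarz inequality, for every $w\in L_2$,
$$\Big|\int w\Phi\Big|\le2\kappa h^2\|uw\|\,b. \tag{15}$$
Taking $w=V'$ and maximizing over $b$ in (14) proves (12).

In (13) we may assume $R_{A'}(u)\ge0$. Then $b\le2\kappa h^2\|uV'\|$, so $\|p\|=O(h^3)$ and $\max|p|=O(h^{5/2})$. Choose $w\in C^1(A)$ with $\|u(V'-w)\|_A\le\varepsilon$. Let $\bar w$ equal, on each cell, the value of $w$ at the midpoint. By (15) and $\Phi'=u^2(2p+p^2)$,
$$-\int w\Phi=\int\bar w\,y\,\Phi'+O(h^5)=2\int wu^2yp+O(h^5).$$
The function $B$ is continuous across the knots, $B'=y$, and $B=O(h^2)$. One integration by parts over all of $A'$ therefore turns the last expression into $-2\int wu^2Bp'+O(h^{9/2})$. Completing the square in (14), and applying (15) to $V'-w$, we get
$$R_{A'}(u)\le\int u^2w^2B^2+4\kappa^2\varepsilon h^4\|uV'\|_A+O(h^{9/2}).$$
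The first term on the right is at most $h^4(\int_Au^2w^2/720+o(1))$. Let $h\to0$ and then $\varepsilon\to0$. ∎

The five assertions of the theorem can now be derived in turn.

*Proof of* (i). Take $\tau=h$, and let $v$ be as in (2). For an infinite grid, sum Lemma 1 and (7) over the cells. The boundary terms telescope and vanish at infinity, so
$$\int(u'^2-v'^2)\le2000\,\Omega(h)-\tfrac12\int U^2g'^2 . \tag{16}$$
For a finite grid there remain the two unbounded cells and the boundary terms at their endpoints. Let $Q$ be such a cell and $\xi$ its endpoint. For $w=u$ and for $w=v$,
$$h^{-1}w(\xi)^2\le2h^{-1}\|w\|_Q\|w'\|_Q\le\int_Qw'^2+h^{-2}F(Q).$$
Since $|S|\le1/h$ and $|u^2-v^2|\le\max(u^2,v^2)$,
$$\int_Q(u'^2-v'^2)+|S(u^2-v^2)|(\xi)\le2\int_Qu'^2+h^{-2}F(Q).$$
Now (2) and Lemma 2 give (i).

*Proof of* (ii). The upper bound is contained in (i). For the lower bound take $\tau=h/600$, sum (10) over the cells, and use (3) and (4). For each $x$, the mean of $1-2(1-\chi(x))^2$ over $\theta\in[0,h]$ is $\frac14$. Hence
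$$\tfrac14\sup_\theta D(\theta+h\mathbb Z)\ge\Big(\frac14-\frac{3840\pi^2}{600^2}\Big)\Omega(\tau)\ge\tfrac18\,\Omega(\tau).$$
Lemma 2 and $M(h/600)\ge600^{-4}M(h)$ complete the proof.

*Proof of* (iii). As $h\downarrow0$, $h^{-4}M(h)$ increases to $EY^6+EZ^6>0$. Moreover, $EZ^6<\infty$ means $u\in H^3(\mathbb R)$. So (ii) gives the last sentence of (iii), and also the positivity of the limit once it is known to exist.

Assume that both moments are finite and take $\tau=h$, so that $\Omega(h)=O(h^4)$. Let $Q(x)$ be the cell containing $x$. By (3),
$$h^{-4}D(\theta+h\mathbb Z)\ge\int4h^{-5}\delta(Q(x))\,dx .$$
By (11) and Fatou's lemma, the lower limit is at least $\int\mu/720$ along every sequence of pairs $(h,\theta)$ with $h\to0$. In particular, $\int\mu<\infty$ by (ii).

For the upper limit we must control the tails and the zeros of $f$. By (4), $\int U^2|W|^3$ stays bounded as $h\to0$. Since $U\to u$ and $U''\to u''$ pointwise, Fatou's lemma gives $\int_{\{u>0\}}u^2|V|^3<\infty$. Thus the function
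$$H=|u'''|+u|V|^{3/2}+u|s|^3\ \text{ on }\{u>0\},\qquad H=0\ \text{ elsewhere},$$
is in $L_2$. The derivatives $u',u'',u'''$ vanish a.e. on $\{u=0\}$. So Young's and Jensen's inequalities give
$$h^{-2}U|q'|=|U'''-UWS|\le|U'''|+U|W|^{3/2}+U|S|^3\le\rho_h*H. \tag{17}$$
The right side tends to $H$ in $L_2$.

Choose a finite union $K$ of disjoint compact intervals in $\{u>0\}$ with $\int_{K^c}H^2\le\varepsilon$. Let $K_h$ be the union of the cells contained in $K$. In (2) it suffices to consider $v$ with $\int v'^2\le\int u'^2$. For these, (16) and (8) give $\sup|u-v|=O(h^{5/2})$.

Next, $U-u=h^2U''=O(h^2)$ and $U'-u'=h^2\rho_h*u'''=o(h^{3/2})$, both uniformly. The second estimate holds because $\|\rho_h\|=O(h^{-1/2})$ and $u'''$ is the sum of a bounded function and a function of arbitrarily small $L_2$ norm. Therefore
$$(S-s)(u^2-v^2)=o(h^4)\quad\text{uniformly on }K. \tag{18}$$

Apply Lemma 1 with $z=u$ on $K_h$, and with $z=U$ on all other cells. The boundary terms cancel, except at the boundedly many endpoints of $K_h$, where (18) applies. By (13), (7) and (17),
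$$4\int(u'^2-v'^2)\le h^4\Big(\frac1{720}\int\mu+8000\,\varepsilon+o(1)\Big),$$
uniformly in $v$ and $\theta$. This proves (iii).

*Proof of* (iv). Take any sequence of grids $\Delta_k$ of $k$ points, and adjoin to $\Delta_k$ the points $jk^{-1/4}$, $|j|\le k^{1/2}$. This does not increase $D$. The new grid has $k+o(k)$ cells, and the cell $Q(x)$ shrinks to $x$ for each $x$. By (3) and Hölder's inequality,
$$(k+o(k))^{4/5}D(\Delta_k)^{1/5}\ge\sum_Q(4\delta(Q))^{1/5}=\int\big\{4|Q(x)|^{-5}\delta(Q(x))\big\}^{1/5}dx,$$
where the sum and the integral extend over the bounded cells. Now use (11) and Fatou's lemma.

*Proof of* (v). Put $\eta_n=F(A_n)/\ell_n^2$ and $\sigma_n=(\ell_n^4\int_{A_n}\mu)^{1/5}$. Let $C$ denote constants depending only on $\Lambda$. By (1) and Hölder's inequality,
$$\frac{\max_{A_n}f}{\min_{A_n}f}\le C,\qquad\int_{A_n}u'^2\le C\eta_n,\qquad\int_{A_n}\mu^{1/5}\le\sigma_n\le C\eta_n^{1/5}.$$
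In particular $L<\infty$.

Fix $\varepsilon>0$. Choose finitely many of the intervals, to be called central, so that $\sum\eta_n^{1/5}\le\varepsilon$ over the others. Subdividing the central intervals preserves (1). Since $\mu$ is continuous on them, we may thus arrange that $\sum\sigma_n\le L+\varepsilon$ over the central intervals.

For large $t$, form a grid as follows.

(a) Cut each central $A_n$ into $\max(1,\lceil t\sigma_n\rceil)$ equal cells.

(b) Cut each other $A_n$ with $t\eta_n^{1/5}\ge1$ into $\lceil t\eta_n^{1/5}\rceil$ equal cells.

(c) Make each remaining $A_n$ that adjoins an interval of type (a) or (b) a single cell.

This grid has at most $t(L+6\varepsilon)+O(1)$ points.

Let $v$ be as in (2), and apply Lemma 1 with $z=u$ on the intervals of types (a) and (b). For type (a), use (13), or (12) if $\sigma_n=0$. For type (b), use (12). The results are, respectively,
$$4R_{A_n}(u)\le t^{-4}(\sigma_n/720+o(1)),\qquad 4R_{A_n}(u)\le Ct^{-4}\eta_n^{1/5}.$$

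The boundary terms cancel, except at endpoints $\xi$ of intervals $A_n$ of type (c). There $|s(\xi)|\le C/\ell_n$ and, for $w=u$ or $v$,
$$w(\xi)^2\le F(A_n)/\ell_n+2F(A_n)^{1/2}\|w'\|_{A_n}.$$
So the boundary terms at the two ends of such an interval total at most $C\eta_n+\int_{A_n}v'^2$. Hence every $A_n$ not of type (a) or (b) contributes at most $C\eta_n$, counting both $\int_{A_n}(u'^2-v'^2)$ and any boundary terms. For these intervals $\eta_n\le t^{-4}\eta_n^{1/5}$. The set $\{u=0\}$ makes a nonpositive contribution.

Altogether,
$$D(\Delta)\le t^{-4}\{L/720+C\varepsilon+o(1)\}.$$
Take $t=k/(L+7\varepsilon)$, and let $k\to\infty$ and then $\varepsilon\to0$. This gives $\limsup k^4D_k\le L^5/720$, and (iv) supplies the reverse inequality. The theorem is proved. ∎

Part (ii) identifies every slower power rate. For $0<\gamma<4$, it shows that $\sup_\theta D(\theta+h\mathbb Z)=O(h^\gamma)$ if and only if
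$$P(|Y|>t)+P(|Z|>t)=O(t^{-2-\gamma}).$$
Neither term can be omitted. The Laplace density has a bounded score, and the exact order is $h$. The density proportional to $x^4e^{-x^2}$ has its square root in the Schwartz class, and the exact order is $h^3$. The supremum over $\theta$ is also needed: the density $(2/\pi)\cos^2x$ on $[-\pi/2,\pi/2]$ has $D(\Delta)=0$ whenever $\pm\pi/2\in\Delta$.

Condition (1) holds for the normal, logistic and Student distributions, with $\ell_n$ of order $(1+|x|)^{-1}$, $1$ and $1+|x|$, respectively. It also holds for the gamma and beta distributions of finite information, with dyadic intervals near the finite ends of the support. We do not claim that it is necessary. For the standard normal distribution the theorem gives
$$D(\theta+h\mathbb Z)\sim\frac{h^4}{720},\qquad k^4D_k\to\frac{1}{720\sqrt{2\pi}}\Big(\int|x|^{2/5}e^{-x^2/10}dx\Big)^5\approx6.46 .$$

Finally, $D(\Delta)$ also measures how well the spline recovers the score. Let $\Delta$ be finite, with positive mass in every cell, and let $\psi_0=-f_0'/f_0$. Lemma 1 with $z=v=f_0^{1/2}$ gives
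$$D(\Delta)=\int(\psi_0-\psi)^2\,dF .$$
By [2], $\psi_0$ is constant on each unbounded cell. If the points $\xi_i$ are the standard normal quantiles of orders $i/(k+1)$, it follows that
$$D(\Delta)\ge\frac2{k+1}\operatorname{Var}(X\mid X>\xi_k)\sim\frac1{k\log k}.$$
Equally spaced percentages are thus far from attaining the optimal order $k^{-4}$.

## REFERENCES

[1] BARROW, D. L. and SMITH, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* **36** 293–304.

[2] HUBER, P. J. (1974). Fisher information and spline interpolation. *Ann. Statist.* **2** 1029–1033.

[3] JÜNGEL, A. and MATTHES, D. (2006). An algorithmic construction of entropies in higher-order nonlinear PDEs. *Nonlinearity* **19** 633–659.

[4] JÜNGEL, A. and VIOLET, I. (2007). First-order entropies for the Derrida–Lebowitz–Speer–Spohn equation. *Discrete Contin. Dyn. Syst. Ser. B* **8** 861–877.

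[5] LAMMERT, P. E. (2009). Taming density functional theory by coarse-graining. arXiv:0908.1263.

[6] PROSSEL, D. and HANEBECK, U. D. (2024). Spline-based density estimation minimizing Fisher information. *Proc. 27th International Conference on Information Fusion.*
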